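# Additive Performance Bounds for Information Maximization with Union-Closed Binary Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Maximization (InfoMax) identifies a random variable $Y$ with finitely many states by always carrying out the most informative binary test available. Chattopadhyay et al. (2024) bounded its expected number of tests by a multiple of the entropy $H(Y)$, assuming that a roughly bisecting test exists at every iteration. That assumption concerns the run of the algorithm, and under noise it degenerates as the required confidence grows. We replace it by a property of the tests alone: they separate the states and are closed under unions (or, symmetrically, intersections). Examples include pools in group testing, thresholds and axis-parallel boxes.

Let $\mu$ and $\nu$ be the mean and the size-biased mean of the number of minimal tests that are true for $Y$. In group testing one may count defectives instead. For every prior, InfoMax with noiseless tests uses at most $H(Y)/\ln 2+O(1+\mu)$ tests on average. Now suppose that tests can be repeated, and that each outcome passes independently through a fixed binary channel with positive error rates, capacity $C$ and divergences $D_0,D_1$. Then InfoMax reaches confidence $1-\varepsilon$ after at most

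$$\frac{H(Y)}{C}+\frac{\mu\ln(\nu/\varepsilon)}{D_1}+\frac{\ln(1/\varepsilon)}{D_0}+O(1+\mu)$$

tests on average. As $\mu\to\infty$ and $\varepsilon\to0$, there are group testing priors on which every strategy needs a $1-o(1)$ fraction of this number.

## 1. Introduction

Diagnosis, target localization and pooled screening all require choosing yes/no tests one after another until an unknown state $Y$ can be named. Optimal strategies are generally out of reach, so practitioners use Information Maximization (InfoMax), which picks the test that is most informative given the outcomes so far. General guarantees put this greedy strategy only within a logarithmic factor of the optimum. In experiments it often comes within a fraction of a test of the entropy.

Chattopadhyay et al. (2024) proposed an explanation. They call a set of tests $\delta$-unpredictable if, until termination, some test always has conditional probability within $\delta$ of one-half. They then bound the expected number of tests by $H(Y)/h(\frac12+\delta)$, where $h$ is the binary entropy function. If outcomes are flipped with probability $\alpha$, their bound becomes $H(Y)/(h(\frac12+\delta)-h(\alpha))$. They suggest that unpredictability comes from having tests at several resolutions.

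They also identify two things that their analysis leaves open: how to know $\delta$ in advance, and how the cost depends on the confidence level. Both difficulties arise because the worst iteration determines $\delta$. Under noise, the last iteration of a highly confident run is always very predictable.

This paper derives unpredictability from a precise version of their suggestion about resolutions. We assume that fine tests can be combined into coarse ones: if "Is $Y\in S$?" and "Is $Y\in S'$?" are available, then so is "Is $Y\in S\cup S'$?". Such a set need not contain a balanced test at any given iteration. We show, however, that the number of unbalanced iterations has a bound that does not involve $H(Y)$. The relevant quantity is $\mu$, the expected number of minimal tests that are true for $Y$.

Our contributions concern union-closed sets of tests that separate the states. The upper bounds hold for every prior.

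- For oracle (noiseless) tests and every $\delta>0$, the selected test fails to be $\delta$-unpredictable in only $O(1+\mu/\delta)$ iterations on average. InfoMax exceeds the entropy, measured in bits, by $O(1+\mu)$ tests (Theorem 4.1).
- For repeatable tests observed through a fixed binary channel, InfoMax uses at most $H(Y)/C$ tests plus an additive term that is logarithmic in the error probability (Theorem 5.1). This covers noisy group testing with arbitrarily correlated defectives.
- The noisy bound is asymptotically the best that any strategy can guarantee in these parameters, as $\mu\to\infty$ and $\varepsilon\to0$ (Theorem 5.2). In group testing with $n$ items, both bounds still hold if each iteration examines only $2n$ pools (Proposition 5.3).

## 2. Related Work

InfoMax has been proposed in several fields, including group testing (Sobel & Groll, 1959) and communication with feedback (Horstein, 1963). We review its guarantees first without noise and then with noise.

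**Oracle tests.** For arbitrary tests, the greedy strategy is within a factor $O(\ln(1/\min_y\mathbb P(Y=y)))$ of the optimum (Kosaraju et al., 1999; Dasgupta, 2004). Bounds that assume balanced tests go back to Garey & Graham (1974) and Loveland (1985). Additive bounds are classical when all subsets are available (Garey & Graham, 1974) and when the tests are thresholds (Horibe, 1977).

For group testing, Li et al. (2014) obtained $O(H(Y)+\mu)$ tests for independent items, and Gonen et al. (2022) studied arbitrary lists of candidate sets. The closest work is that of Nikpey et al. (2024), who obtained $O(H(Y)+\mu)$ tests for arbitrary priors. Their algorithm uses balanced pools while these exist and then tests items individually. Our analysis uses a related division, which InfoMax makes without being instructed to.

**Noisy tests.** When all subsets are available, the problem is channel coding with feedback. Its optimal cost is, to first order, a search term plus a confirmation term (Burnashev, 1976; Yamamoto & Itoh, 1979), and we borrow this two-phase view. Rules that nearly bisect the posterior attain that cost (Naghshvar et al., 2015; Yang et al., 2022). For this particular set of tests, their confirmation term is smaller than ours.

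For thresholds, tailored algorithms with leading term $\ln|\mathcal Y|/C$ are known (Ben-Or & Hassidim, 2008; Gu & Xu, 2023). For a continuous target, InfoMax minimizes the expected posterior entropy (Jedynak et al., 2012). For general tests with persistent noise, Chen et al. (2015) compare InfoMax with the optimum at the price of a logarithmic factor and a separability parameter.

Cuturi et al. (2020) use information maximization to design noisy group tests. Bounds with explicit leading constants have been obtained for purpose-built algorithms under uniform or i.i.d. priors (Scarlett, 2019; Hintze et al., 2024). For correlated priors, Nikpey et al. (2024) handle noise by combining repetition with posterior updates. We know of no earlier bound with leading term $H(Y)/C$ for InfoMax on general pools or boxes.

## 3. Problem Setting and Preliminaries

The variable $Y$ takes values in a finite set $\mathcal Y$. Its prior $\pi_0$ is not a point mass. Logarithms are natural. The letter $c$ denotes constants that depend only on the channel defined next and may change from line to line.

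**Tests and outcomes.** A test is a set $S\subseteq\mathcal Y$, and its true outcome is $\mathbb 1_S(Y)$. If the true outcome is $d$, we observe an independent draw from a distribution $W_d$ on $\{0,1\}$. Put $\alpha_0=W_0(1)$ and $\alpha_1=W_1(0)$. We consider two cases.

- *Oracle tests* have $\alpha_0=\alpha_1=0$.
- *Noisy tests* have $\alpha_0,\alpha_1>0$ and $\alpha_0+\alpha_1<1$.

A test may be repeated with fresh noise. In the model of Chattopadhyay et al. (2024), this amounts to an unlimited supply of statistically identical copies of each test.

A test of probability $p$ carries information

$$\phi(p)=h\big(\alpha_0+(1-\alpha_0-\alpha_1)p\big)-(1-p)h(\alpha_0)-p\,h(\alpha_1).$$

This function is strictly concave and vanishes at $0$ and $1$. Its maximum is the capacity $C$, attained at a point $p^*$. For noisy tests, let

$$D_1=\mathrm{KL}(W_1\|W_0),\qquad D_0=\mathrm{KL}(W_0\|W_1),\qquad \lambda=\max_x\left|\ln\frac{W_1(x)}{W_0(x)}\right|.$$

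For the binary symmetric channel, $p^*=\frac12$, $C=\ln2-h(\alpha)$ and $D_0=D_1=(1-2\alpha)\ln\frac{1-\alpha}{\alpha}$.

**Information maximization.** Let $\mathcal T$ be the set of available tests and $\pi_t$ the posterior after $t$ outcomes. We call $\pi_t(S)$ the *mass* of $S$. At iteration $t=0,1,\dots$, InfoMax selects

$$S_t\in\arg\max_{S\in\mathcal T}\phi(\pi_t(S))$$

and observes an outcome $X_t$. Ties may be broken by any rule based on the history. Write $p_t=\pi_t(S_t)$.

The algorithm stops at the first time $\tau$ with $\max_y\pi_\tau(y)\ge1-\varepsilon$, so its error probability is at most $\varepsilon$. We take $\varepsilon=0$ for oracle tests and $0<\varepsilon<1$ for noisy tests.

**Union-closed sets of tests.** We always assume that $\mathcal T$ is *separating*: any two states have different true outcomes on some test. Hence $\phi(p_t)>0$ for $t<\tau$.

**Definition 3.1.** The set $\mathcal T$ is *union-closed* if it contains $\emptyset$ and the union of any two of its members. A test $M$ is *minimal for* $y$ if $y\in M$ and no test $M'\subsetneq M$ contains $y$. Let $\kappa(y)$ be the number of tests minimal for $y$, or any integer upper bound on that number. Put

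$$\mu=\mathbb E[\kappa(Y)],\qquad \nu=\mathbb E[\kappa(Y)^2]/\mu\le\max_y\kappa(y).$$

Writing $F_M$ for the set of states for which $M$ is minimal, we have

$$F_M\subseteq M,\qquad \sum_{M\in\mathcal T}\mathbb 1_{F_M}\le\kappa. \tag{1}$$

Neither closure nor $\kappa$ depends on the prior or the noise. Sets closed under intersection are covered by complementing every test and exchanging the two outcome labels.

| States | Tests | Closed under | Valid $\kappa(y)$ |
|---|---|---|---|
| Sets of defectives among $n$ items | "Does this pool contain a defective?" | Unions | Size of $y$ |
| Rows of a binary attribute table | "Does $Y$ have any of these attributes?" | Unions | Number of attributes of $y$ |
| An ordered list | Thresholds | Unions | $1$ |
| A grid in $d$ dimensions | Axis-parallel boxes | Intersections | $2d$ |

In the first two rows, every test true for $y$ contains the test of a single item or attribute of $y$. In the last row, every box avoiding $y$ lies in one of the $2d$ boxes $\{x:x_i<y_i\}$ and $\{x:x_i>y_i\}$.

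**Search and confirmation.** Let $a_t\le p^*\le b_t$ be the solutions of $\phi(\cdot)=\phi(p_t)$. Then $p_t\in\{a_t,b_t\}$. By the greedy choice, no test has mass in the *gap* $(a_t,b_t)$. Put

$$g_t=b_t-a_t,\qquad m_t=\max(a_t,1-b_t).$$

When $g_t>0$, each test is either *light*, with mass at most $a_t$, or *heavy*, with mass at least $b_t$.

**Definition 3.2.** An iteration $t<\tau$ is a *search* iteration if $m_t>\frac14$, and a *confirmation* iteration otherwise.

For a symmetric channel, $g_t=2|p_t-\frac12|$, and the search iterations are those with $\frac14<p_t<\frac34$.

If $S_t$ is light, every light test containing it has the same mass. If $S_t$ is heavy, so does every heavy test contained in it. Changing $S_t$ on a set of mass zero does not affect the run. In the analysis we may therefore assume that, whenever $g_t>0$,

$$S_t\text{ is an inclusion-maximal light test or an inclusion-minimal heavy test.} \tag{2}$$

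## 4. Performance Bounds for Oracle Tests

### 4.1. An additive bound for the greedy strategy

**Theorem 4.1.** *Let $\mathcal T$ be a separating, union-closed set of oracle tests. There is an absolute constant $c$ such that, for every prior, InfoMax satisfies*

$$\mathbb E[\tau]\le\frac{H(Y)}{\ln2}+c(1+\mu).$$

*Moreover, for every $\delta\in(0,\frac12)$, the expected number of iterations with $|p_t-\frac12|>\delta$ is at most $c(1+\mu/\delta)$.*

The theorem rests on two lemmas. Both assume that $\mathcal T$ is separating and union-closed, and both hold for oracle and noisy tests alike.

**Lemma 4.2 (search).** *For every $g\in(0,1]$, the expected number of search iterations with $g_t>g$ is at most $c(1+\mu/g)$. Consequently, the expected number of all search iterations is at most $H(Y)/C+c(1+\mu)$.*

*Proof idea (complete proof in §A.2).* Enlarge a test step by step, each time adding a minimal test $M$ that it does not yet contain. The mass grows by at most $\pi_t(F_M)$, so jumping over the gap requires $\pi_t(F_M)\ge g$. On average, at most $\mu/g$ tests ever have this property.

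The difficulty is that one such test could obstruct bisection for a long time. We show that the greedy choice either reveals a constant amount of information about the obstructing tests, or is determined by which of them currently have small mass. An entropy argument limits the first possibility, and a count of martingale crossings limits the second.

A gap of width $g$ loses only $O(g^2)$ information. Summing over all widths gives a total loss of $O(1+\mu)$. □

For the second lemma, list the confirmation iterations whose selected test is light. Cut the list into maximal *runs* that use the same test. Let $R$ be the number of runs and $\ell_r$ the last iteration of run $r$. We write $\mathbb E_t$ for expectation given the history at time $t$.

**Lemma 4.3 (confirmation).**

*(a) In a confirmation iteration there is a largest light test $U_t$, and every minimal heavy test $M$ satisfies $\pi_t(F_M)\ge1-2m_t$.*

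*(b) In a confirmation iteration, $m_t>\varepsilon/(2\,\mathbb E_t[\kappa(Y)]+1)$.*

*(c) We have $\mathbb E[R]\le2+2\mu$ and $\mathbb E\sum_{r<R}\ln(1/m_{\ell_r})\le5(1+\mu)$.*

Lemma 4.3 is proved in §A.3, and Theorem 4.1 is deduced in §A.4.

### 4.2. Comparison with previous bounds

The bound $H(Y)/h(\frac12+\delta)$ charges every iteration at the worst rate that occurs. Consider thresholds on $3\cdot2^j$ equally likely states. InfoMax bisects exactly until three states remain. That one split forces $\delta=\frac16$, so the bound exceeds the entropy by about nine percent, however large $j$ is. Theorem 4.1 gives a constant excess for every prior on an ordered list, and an excess of $O(d)$ for every prior on a grid searched with boxes.

In noiseless group testing, a tailored strategy can also achieve an additive excess. It locates the defectives from left to right with the alphabetic codes of Gilbert & Moore (1959), at an excess of at most $2(\mu+1)$. Theorem 4.1 shows that the unmodified greedy rule achieves the same order, and does so for every union-closed set.

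### 4.3. Is the bound tight?

Closure cannot be dropped. The singleton tests have $\kappa=1$, yet they require about $|\mathcal Y|/2$ tests under the uniform prior.

An excess of order $\mu$ is also unavoidable, for any strategy. Consider group testing with two independent groups of items. Exactly one of the $N$ items in the first group is defective, chosen uniformly. Each of the $k$ items in the second group $J$ is defective independently with probability $1-x$, where $0<x<1$.

Every defective $i\in J$ must be the only defective in some tested pool, since otherwise $Y\setminus\{i\}$ is never excluded. This accounts for $\mu-1$ tests on average. Given $Y\cap J$, pools that meet it reveal nothing about the first group, so at least $\log_2N$ other tests are needed on average. The total is at least

$$\frac{H(Y)}{\ln2}+\mu-1-\frac{k\,h(x)}{\ln2},$$

and the last term vanishes as $x\to0$.

## 5. Performance Bounds for Noisy Tests

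### 5.1. A bound at every confidence level

**Theorem 5.1.** *Let $\mathcal T$ be a separating, union-closed set of noisy tests that can be repeated with independent noise. For every prior and every $\varepsilon\in(0,1)$, InfoMax reaches confidence $1-\varepsilon$ with $\mathbb E[\tau]\le\mathrm B+c(1+\mu)$, where*

$$\mathrm B:=\frac{H(Y)}{C}+\frac{\mu\ln(\nu/\varepsilon)}{D_1}+\frac{\ln(1/\varepsilon)}{D_0}$$

*and $c$ depends only on $\alpha_0$ and $\alpha_1$.*

The proof is in §A.5.

**Interpretation of the bound.** The first term pays for searching at capacity. The second pays for confirming each minimal test that is true for $Y$, to an error of about $\varepsilon/\nu$. The third pays for confirming all the false tests at once, through their union.

InfoMax may move between search and confirmation many times, and the union that it tries to confirm may change. Lemma 4.3(c) shows that the abandoned attempts cost only $O(1+\mu)$ in total.

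**Comparison with previous bounds.** One outcome lowers the posterior probability of an event by at most a factor $e^\lambda$. The last iteration of a run therefore starts with a mode of mass at least $1-e^\lambda\varepsilon$, and every test then carries $O(\varepsilon)$ information. For a symmetric channel, this forces $h(\frac12+\delta)-h(\alpha)=O(\varepsilon)$. Whenever testing is needed, the bound of Chattopadhyay et al. (2024) is thus at least of order $H(Y)/\varepsilon$. In Theorem 5.1, confidence costs an additive logarithm.

Suppose that $n$ items are defective independently with a fixed probability $q$, and that $\varepsilon=n^{-o(1)}$. Then our bound is $(1+o(1))\,qn\ln n/D_1$. So InfoMax attains, in expectation, the adaptive threshold of Hintze et al. (2024).

For a uniformly random set of $k$ defectives, our bound recovers the expression $k\ln(n/k)/C+k\ln k/D_1$ that Scarlett (2019) obtained for a symmetric channel with a three-stage algorithm. His refined bound is smaller when $k$ is a small power of $n$. Theorem 5.1 allows any dependence among the items.

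### 5.2. Is the bound tight?

Let $\mathrm{opt}(\varepsilon)$ be the infimum of the expected number of tests over all adaptive strategies with error probability at most $\varepsilon$.

**Theorem 5.2.** *Consider noisy group testing with $n$ items, all pools available, and $\kappa(y)=|y|$.*

*(a) For all integers $N,k\ge1$, there is an instance with $\mu=k+1$ and $H(Y)=\ln N+2k\ln2$ such that, for all $0<\varepsilon\le\frac14$,*

$$\mathrm{opt}(\varepsilon)\ge(1-2\varepsilon)\mathrm B-c\big(\mu+\ln(1/\varepsilon)\big).$$

*(b) Fix $\rho\ge1$. Suppose that $\pi_0(y)\le\rho\,\pi_0(y\setminus\{i\})$ whenever $i\in y$, that $\nu\le\rho\mu$, and that $\varepsilon\le1/n$. Then InfoMax satisfies $\mathbb E[\tau]\le(2+o(1))\,\mathrm{opt}(\varepsilon)$ as $\mu\to\infty$.*

The proof is in §A.6. Since $\mathrm B\ge\mu\ln(\mu/\varepsilon)/D_1$, part (a) gives $\mathrm{opt}(\varepsilon)\ge(1-o(1))\mathrm B$ as $\mu\to\infty$ and $\varepsilon\to0$, uniformly in $N$. In this limit, InfoMax is optimal in the worst case over priors, whatever the relative sizes of the search and confirmation terms. Part (b) applies to each individual prior that meets its conditions.

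The last term of $\mathrm B$ is needed as well. For thresholds on $N$ equally likely states, where $\mu\le1$, §A.6 shows that

$$\liminf_{\varepsilon\to0}\frac{\mathrm{opt}(\varepsilon)}{\ln(1/\varepsilon)}\ge\Big(1-\frac1N\Big)\Big(\frac1{D_1}+\frac1{D_0}\Big). \tag{3}$$

### 5.3. Examining few pools

In group testing, InfoMax compares $2^n$ pools per iteration. A short list is enough.

**Proposition 5.3.** *At each iteration, sort the items by increasing posterior probability of being defective. Select the most informative pool among the $n$ single items and the $n$ nonempty prefixes of this order. This strategy obeys the bounds on $\mathbb E[\tau]$ in Theorems 4.1 and 5.1, with $\kappa(y)=|y|$.*

The proof is in §A.7. If the prior is given as a list of sets with their probabilities, each iteration takes polynomially many operations.

## Limitations

- The noisy results require independent repetitions through one known channel. They do not cover persistent noise with few copies of each test, or error rates that depend on the pool.
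- Some union-closed sets have large $\kappa$, and the bounds can then be weak. Single-attribute questions, as in the experiments of Chattopadhyay et al. (2024), are covered once their disjunctions are allowed.
- Theorem 5.2(a) gives optimality in the worst case over priors. We do not claim that InfoMax is asymptotically optimal for every prior.
- The constant $c$ has not been optimized, and we assume exact posterior probabilities.

## A. Appendix

### A.1. Conventions and standard tools

For the upper bounds, we truncate $\tau$ at a deterministic horizon, so that all counts are bounded. No estimate depends on the horizon, and monotone convergence removes it. The symbols $H_t$ and $I_t$ denote entropy and mutual information given the realized history at time $t$.

For each $A\subseteq\mathcal Y$, the process $\pi_t(A)$ is a martingale. A nonnegative martingale $G$ with $G_0>0$ satisfies

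$$\mathbb P\big(\max_tG_t\ge x\big)\le G_0/x,\qquad\text{and hence}\qquad \mathbb E\ln\max_tG_t\le\ln G_0+1. \tag{4}$$

We also use these inequalities conditionally, starting from a stopping time.

The function $\phi$ is concave on $[0,1]$ and smooth near $p^*$. For noisy tests, $\phi'(0)=D_1\le\lambda$ and $-\phi'(1)=D_0\le\lambda$. Therefore

$$\phi(p)\ge C\min(p,1-p),\qquad C-\phi(p)\le c(p-p^*)^2,\qquad \phi(p)\le\lambda\min(p,1-p), \tag{5}$$

where the last inequality is for noisy tests only.

In a search iteration, either $\frac14<a_t\le p^*$ or $p^*\le b_t<\frac34$. In both cases $\phi(p_t)\ge\min(\phi(\frac14),\phi(\frac34))$, so

$$\phi(p_t)\ge C/4\quad\text{in every search iteration.} \tag{6}$$

**Lemma A.1.** *The following hold for any strategy.*

*(i) $\mathbb E\sum_{t<\tau}\phi(p_t)\le H(Y)$.*

*(ii) If a test $S$ is determined at a stopping time $\sigma$, then $\mathbb E_\sigma\sum_{\sigma\le t<\tau,\ S_t=S}\phi(p_t)\le\ln2$.*

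*(iii) Let $Z_t$ be a function of $Y$ chosen at time $t$. Suppose that $Z_0$ consists of $n_0$ bits, and that $Z_{t+1}$ is determined by $Z_t$ and $n_{t+1}$ further bits. Then*

$$\mathbb E\sum_{t<\tau}I_t(Z_t;X_t)\le\ln2\cdot\mathbb E\sum_{t\le\tau}n_t.$$

*Proof.* If $Z$ is a function of $Y$ chosen by time $t$, then

$$\mathbb E_t H_{t+1}(Z)=H_t(Z)-I_t(Z;X_t).$$

Summing over $t$ gives (i) with $Z=Y$ and (ii) with $Z=\mathbb 1_S(Y)$. For (iii), also use $H_{t+1}(Z_{t+1})\le H_{t+1}(Z_t)+n_{t+1}\ln2$. □

### A.2. Proof of Lemma 4.2

Fix $g$. Call a test $M$ *marked* at time $t$ if $\pi_s(F_M)\ge g$ for some $s\le t$. Let $\mathcal H_t$ be the set of marked tests. By (1) and (4),

$$\mathbb E|\mathcal H_\tau|\le\sum_M\pi_0(F_M)/g\le\mu/g. \tag{7}$$

Put $Z_t=(\mathbb 1_M(Y))_{M\in\mathcal H_t}$. Lemma A.1(iii) gives

$$\mathbb E\sum_{t<\tau}I_t(Z_t;X_t)\le(\mu/g)\ln2. \tag{8}$$

Now fix a search iteration with $g_t>g$. For a test $V$, define

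$$V^-=\bigcup\{M\in\mathcal H_t:M\subseteq V\},\qquad V^+=\bigcup\{M\in\mathcal T:M^-\subseteq V\}.$$

Both are tests, by closure. Both operations are monotone and depend on the history only through $\mathcal H_t$. Directly from the definitions,

$$V^-\subseteq V\subseteq(V^-)^+\subseteq V^+.$$

**Claim.** *If $V$ is light, then $V^+$ is light.*

Let $V'$ be maximal among the light tests with $V\subseteq V'\subseteq V^+$, and suppose that $V'\ne V^+$. Then some test $M$ satisfies $M^-\subseteq V$ and $M\not\subseteq V'$. Choose a minimal such $M$.

Every test $M'\subsetneq M$ also satisfies $(M')^-\subseteq V$, so minimality gives $M'\subseteq V'$. Hence $M\setminus V'\subseteq F_M$. Furthermore, $M$ is unmarked, because otherwise $M=M^-\subseteq V$. It follows that

$$\pi_t(V'\cup M)\le\pi_t(V')+\pi_t(F_M)<a_t+g<b_t.$$

So the test $V'\cup M\subseteq V^+$ is light. This contradicts the maximality of $V'$ and proves the claim.

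Write $S=S_t$ and $V=S^-$. Then $V\subseteq S\subseteq V^+$, and $\mathbb 1_V(Y)$ is a function of $Z_t$. There are three cases.

**Case 1: $S$ is heavy.** Then $V^+$ is heavy, so $V$ is heavy by the claim. By (2), $S=V$. Hence $I_t(Z_t;X_t)=\phi(p_t)\ge C/4$.

**Case 2: $S$ is light and $\pi_t(V)\ge p^*/3$.** Given $Y\in V$, the outcome has law $W_1$. Its overall law is $\overline W=p_tW_1+(1-p_t)W_0$, where $p_t\le p^*$. By Pinsker's inequality,

$$I_t(Z_t;X_t)\ge I_t(\mathbb 1_V(Y);X_t)\ge\pi_t(V)\,\mathrm{KL}(W_1\|\overline W)\ge\tfrac23p^*(1-p^*)^2(1-\alpha_0-\alpha_1)^2.$$

By (8), Cases 1 and 2 together occur at most $c\mu/g$ times on average.

**Case 3: $S$ is light and $\pi_t(V)<p^*/3$.** The claim shows that $V^+$ is light, so $S=V^+$ by (2). Let $M$ be any marked test.

- If $M\subseteq S$, then $M\subseteq V$ and $\pi_t(M)<p^*/3$.
- If $M\not\subseteq S$, then $S\cup M$ is heavy by (2). Since $(V\cup M)^+\supseteq S\cup M$, the claim shows that $V\cup M$ is heavy. Therefore $\pi_t(M)\ge b_t-\pi_t(V)>2p^*/3$.

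Thus no marked test has mass in $[p^*/3,2p^*/3]$, and $V$ is the union of the marked tests whose mass lies below this interval. In particular, $S=V^+$ is determined by $\mathcal H_t$ together with the side of the interval on which each marked test lies.

List the Case 3 iterations and cut the list into maximal blocks that use the same test. Between two consecutive blocks, either a new test is marked, or the mass of an already marked test crosses the interval. By Doob's upcrossing inequality, the expected number of crossings in either direction by one test, after it is marked, is at most $c$. By (7), the expected number of blocks is at most $1+c\mu/g$.

Each block starts at a stopping time. By Lemma A.1(ii) and (6), its conditional expected length is at most $4\ln2/C$. This proves the first assertion.

For the second, let $K(g)$ count the search iterations with $g_t>g$. Since $|p_t-p^*|\le g_t$, (5) gives

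$$\mathbb E\sum_{\text{search }t}\big(C-\phi(p_t)\big)\le c\,\mathbb E\sum_{\text{search }t}g_t^2=c\int_0^12g\,\mathbb E[K(g)]\,dg\le c(1+\mu).$$

Add Lemma A.1(i) and divide by $C$. □

### A.3. Proof of Lemma 4.3

**(a)** Light tests have mass at most $m_t\le\frac14$, and heavy tests have mass at least $1-m_t\ge\frac34$. The union of two light tests has mass at most $\frac12$, so it is light. Hence there is a largest light test $U_t$.

Let $M$ be a minimal heavy test and $y\in M\setminus U_t$. Every test containing $y$ is heavy, so $M$ is minimal for $y$. Thus $\pi_t(F_M)\ge\pi_t(M\setminus U_t)\ge1-2m_t$.

**(b)** Let $j$ be the number of minimal heavy tests. By (a) and (1), $j\le2\,\mathbb E_t[\kappa(Y)]$.

Consider the states that lie outside $U_t$ and inside all $j$ of these tests. Their total mass is at least $1-(j+1)m_t$. Each belongs to every heavy test and to no light test, so by separation there is at most one such state. As $t<\tau$, their total mass is less than $1-\varepsilon$. Hence $(j+1)m_t>\varepsilon$.

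**(c)** Let $\sigma_M$ be the first time $t\le\tau$ with $\pi_t(F_M)\ge\frac12$, or $\infty$ if there is none. By (1) and (4),

$$\sum_M\mathbb P(\sigma_M<\infty)\le2\mu. \tag{9}$$

Fix $\theta\in(0,\frac14]$. Say that a posterior probability *rises* when it passes from at most $\theta$ to at least $\frac34$. By (4), the expected number of successive rises after any stopping time is at most

$$\sum_{i\ge1}(4\theta/3)^i\le2\theta.$$

Let $R(\theta)$ count the runs $r<R$ with $m_{\ell_r}\le\theta$. For such a run, put $s=\ell_r$ and let $s'$ be the first iteration of the next run. By (2), the two runs use the tests $U_s\ne U_{s'}$. There are two possibilities.

- The test $U_s$ is heavy at time $s'$. Then the mass of the test of run $r$ rises after that run starts.
- The test $U_s$ is light at time $s'$. Then $U_s\subsetneq U_{s'}$, so $U_{s'}$ was heavy at time $s$. It contains a test $M$ that was minimal heavy at time $s$. By (a), $\sigma_M\le s$. Since $M$ is light at time $s'$, the mass of $\mathcal Y\setminus M$ rises during $[s,s']$.

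Runs start at stopping times, and the intervals $[s,s']$ for different $r$ have disjoint interiors. Using (9),

$$\mathbb E[R(\theta)]\le2\theta\big(\mathbb E[R]+2\mu\big).$$

Since $R(\frac14)\ge R-1$, taking $\theta=\frac14$ gives $\mathbb E[R]\le2+2\mu$. Hence $\mathbb E[R(\theta)]\le8\theta(1+\mu)$, and

$$\mathbb E\sum_{r<R}\ln\frac1{m_{\ell_r}}\le\mathbb E[R]\ln4+\int_0^{1/4}\frac{\mathbb E[R(\theta)]}{\theta}\,d\theta\le5(1+\mu).\qquad\square$$

### A.4. Proof of Theorem 4.1

An oracle test carries no information after it has been used, so it is never selected twice. A heavy test $M$ can be selected in a confirmation iteration only if $\sigma_M<\infty$. By (9), there are at most $2\mu$ such iterations on average.

Every run has length one. By Lemma 4.3(c), there are at most $2+2\mu$ other confirmation iterations on average.

Both assertions now follow from Lemma 4.2, with $C=\ln2$ and $g=2\delta$. □

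### A.5. Proof of Theorem 5.1

We first bound the cost of confirming one test.

**Lemma A.2.** *Assume noisy tests. Let $\sigma$ be a stopping time at which a confirmation iteration occurs, and put $S=S_\sigma$. If $S$ is heavy, set $d=1$ and $F=F_S$. If $S$ is light, set $d=0$ and $F=\mathcal Y\setminus S$.*

*Let $\mathcal I$ be a set of confirmation iterations, beginning with $\sigma$, in which $S$ is selected and has the same type (heavy or light). Suppose that membership of $t$ in $\mathcal I$ is decided before $X_t$ is observed. Then, with $\ell=\max\mathcal I$,*

$$\mathbb E_\sigma|\mathcal I|\le\frac1{D_d}\,\mathbb E_\sigma\Big[\mathbb 1_F(Y)\ln\frac1{m_\ell}\Big]+c.$$

*Proof.* The true outcome of $S$ is $d$ on $F$. Let $F'$ be the set of states on which it is $1-d$. For $t\in\mathcal I$, Lemma 4.3(a) and (5) give

$$\pi_t(F)\ge1-2m_t,\qquad \pi_t(F')\le m_t,\qquad Cm_t\le\phi(p_t)\le\lambda\pi_t(F'). \tag{10}$$

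The contribution of $Y\notin F$ is bounded by Lemma A.1(ii):

$$\mathbb E_\sigma\big[|\mathcal I|\,\mathbb 1(Y\notin F)\big]=\mathbb E_\sigma\sum_{t\in\mathcal I}\big(1-\pi_t(F)\big)\le\frac2C\,\mathbb E_\sigma\sum_{t\in\mathcal I}\phi(p_t)\le\frac{2\ln2}{C}.$$

Now let $\mathbb Q$ be the law conditional on the history at $\sigma$ and on $Y\in F$. For $t\ge\sigma$, define

$$L_t=\sum_{s\in\mathcal I,\ s<t}\ln\frac{W_d(X_s)}{W_{1-d}(X_s)},\qquad G_t=\frac{\pi_t(F')}{\pi_t(F)}\,e^{L_t}.$$

By Bayes' rule, an iteration in $\mathcal I$ leaves $G_t$ unchanged. Any other iteration multiplies it by the ratio of the conditional probabilities of $X_t$ given $F'$ and given $F$. This ratio has conditional mean one under $\mathbb Q$. So $G$ is a positive $\mathbb Q$-martingale, and $G_\sigma\le1$ by (10). By (4), $\mathbb E_{\mathbb Q}\ln\max_tG_t\le1$.

On every path, (10) gives

$$L_\tau\le\lambda+L_\ell=\lambda+\ln G_\ell+\ln\frac{\pi_\ell(F)}{\pi_\ell(F')}\le\lambda+\ln\max_tG_t+\ln\frac{\lambda}{Cm_\ell}.$$

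Because this holds on every path, $\ell$ need not be a stopping time.

Each summand of $L_\tau$ has conditional mean $D_d$ under $\mathbb Q$. Hence

$$D_d\,\mathbb E_{\mathbb Q}|\mathcal I|=\mathbb E_{\mathbb Q}L_\tau\le\mathbb E_{\mathbb Q}\ln(1/m_\ell)+c.$$

Multiply by $\pi_\sigma(F)/D_d$ and add the contribution of $Y\notin F$. □

*Proof of the theorem.* Put

$$\kappa^*=\max_{t\le\tau}\mathbb E_t[\kappa(Y)],\qquad \Lambda=\ln\frac{2\kappa^*+1}{\varepsilon}>0.$$

By Lemma 4.3(b), $\ln(1/m_t)\le\Lambda$ in every confirmation iteration.

**Heavy tests.** For each $M$, apply Lemma A.2 to the set of all confirmation iterations in which $M$ is selected and heavy. This set is empty unless $\sigma_M<\infty$. By (1) and (9), the expected total over all $M$ is at most

$$\frac{\mathbb E[\kappa(Y)\Lambda]}{D_1}+c\mu.$$

The Cauchy–Schwarz inequality and Doob's $L^2$ inequality give $\mathbb E[\kappa(Y)\kappa^*]\le2\,\mathbb E[\kappa(Y)^2]$. Also $\kappa\le\kappa^2$, because $\kappa$ is an integer. Jensen's inequality under the probability measure with density $\kappa(Y)/\mu$ now gives

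$$\mathbb E[\kappa(Y)\Lambda]\le\mu\ln\frac{\mathbb E[\kappa(Y)(2\kappa^*+1)]}{\mu\varepsilon}\le\mu\ln\frac{5\nu}{\varepsilon}.$$

**Light tests.** Apply Lemma A.2 to each run. Use Lemma 4.3(c) for all runs but the last, and the bound $\Lambda$ for the last. The expected total is at most

$$\frac{\mathbb E[\Lambda]+5(1+\mu)}{D_0}+c\,\mathbb E[R].$$

Here $\mathbb E[R]\le2+2\mu$. Applying (4) to the martingale $2\,\mathbb E_t[\kappa(Y)]+1$ gives

$$\mathbb E[\Lambda]\le\ln(1/\varepsilon)+\ln(2\mu+1)+1.$$

Adding the heavy tests, the light tests and the search iterations of Lemma 4.2 gives $\mathbb E[\tau]\le\mathrm B+c(1+\mu)$. □

### A.6. Proof of Theorem 5.2

Consider any strategy with finite expected length, output $\widehat Y$ and error probability at most $\varepsilon$. Write $\mathbb P_y$ and $\mathbb E_y$ for probability and expectation given $Y=y$.

We use the standard change-of-measure inequality (Chernoff, 1959; in this form, Kaufmann et al., 2016, Lemma 1). For states $y,y'$ of positive prior probability, let $n_d$ count the tests performed whose true outcome is $d$ under $y$ and $1-d$ under $y'$. If an event determined by the run has probability $u$ under $y$ and $v$ under $y'$, then

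$$D_1\mathbb E_y[n_1]+D_0\mathbb E_y[n_0]\ge u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}\ge u\ln\frac uv-1. \tag{11}$$

As in the converses of Scarlett (2019) and Hintze et al. (2024), we compare a defective set with the sets obtained by removing one item.

**Lemma A.3.** *Let $J$ be a set of items such that $\pi_0(y)\le\rho\,\pi_0(y\setminus\{i\})$ whenever $i\in y\cap J$. Let $\tau_J$ count the tested pools that meet $Y\cap J$, and put $\bar u=\mathbb E\big[|Y\cap J|\,\mathbb 1(\widehat Y=Y)\big]$. Then*

$$D_1\mathbb E[\tau_J]\ge\bar u\ln\frac{\bar u}{\rho\varepsilon}-\mathbb E|Y\cap J|.$$

*Proof.* For $y$ of positive probability and $i\in y\cap J$, apply (11) to $y'=y\setminus\{i\}$ and the event $\widehat Y=y$. Here $n_0=0$, and $n_1$ counts the pools that meet $y$ exactly in $i$. For a given $y$, each pool is counted for at most one $i$.

Sum over the pairs $(y,i)$ with weights $\pi_0(y)$. The weighted sum of the values $u$ is $\bar u$. The weighted sum of the values $v$ is at most

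$$\rho\sum_{y,i}\pi_0(y\setminus\{i\})\,\mathbb P_{y\setminus\{i\}}(\widehat Y=y)\le\rho\varepsilon,$$

because the summands are probabilities of disjoint error events. The log-sum inequality completes the proof. □

**Part (a).** Take two independent groups of items. The first has $N$ items, exactly one of which is defective, chosen uniformly. The second group $J$ has $2k$ items, each defective independently with probability $\frac12$. Then

$$\mu=k+1,\qquad \nu\le k+2,\qquad H(Y)=\ln N+2k\ln2.$$

Lemma A.3 applies with $\rho=1$ and $\bar u\ge(1-2\varepsilon)k\ge k/2$. It gives

$$D_1\mathbb E[\tau_J]\ge(1-2\varepsilon)\,k\ln\frac{k}{2\varepsilon}-k.$$

Conditionally on $Y\cap J$, a pool that meets $Y\cap J$ carries no information about the first group. Any other pool carries at most $C$. By the chain rule and Fano's inequality,

$$C\,\mathbb E[\tau-\tau_J]\ge(1-\varepsilon)\ln N-\ln2.$$

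Together, these give

$$\mathbb E[\tau]\ge(1-2\varepsilon)\left(\frac{\ln N}{C}+\frac{k\ln(k/\varepsilon)}{D_1}\right)-ck.$$

The expression in large parentheses differs from $\mathrm B$ by at most $c(k+\ln(1/\varepsilon))$. This proves (a).

**Part (b).** Since $\varepsilon\ln|\mathcal Y|\le\ln2$, Fano's inequality gives

$$\mathrm{opt}(\varepsilon)\ge\frac{H(Y)-2\ln2}{C}.$$

Apply Lemma A.3 with $J$ the set of all items. Then $\bar u\ge\mu-n\varepsilon\ge\mu-1$, so

$$\mathrm{opt}(\varepsilon)\ge(1-o(1))\frac{\mu\ln(\mu/\varepsilon)}{D_1}.$$

As $\nu\le\rho\mu$, Theorem 5.1 bounds the cost of InfoMax by $H(Y)/C+(1+o(1))\mu\ln(\mu/\varepsilon)/D_1$. This is at most $(2+o(1))\,\mathrm{opt}(\varepsilon)$. □

**Proof of (3).** Under the uniform prior on $\{1,\dots,N\}$, the error probability given any state is at most $N\varepsilon$. For $y>1$, only the test $\{x\ge y\}$ separates $y$ from $y-1$, and its true outcome under $y$ is $1$. For $y<N$, only $\{x\ge y+1\}$ separates $y$ from $y+1$, and its true outcome under $y$ is $0$.

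Apply (11) to the event $\widehat Y=y$. As $\varepsilon\to0$, the expected numbers of uses of these two tests under $y$ are at least $(1-o(1))\ln(1/\varepsilon)/D_1$ and $(1-o(1))\ln(1/\varepsilon)/D_0$. Averaging over $y$ gives (3). □

### A.7. Proof of Proposition 5.3

Define $a_t,b_t,g_t,m_t$ from the selected pool as in §3. No pool on the short list has mass in $(a_t,b_t)$. Single items separate the states, so $\phi(p_t)>0$. Inequality (6) also remains valid.

**Confirmation iterations.** The light items form a prefix of the order. Adding them one at a time increases the mass by at most $\frac14$ per step, which cannot jump the gap. So the pool of all light items is light.

Every pool is contained in this one or contains a heavy item. Hence no pool at all has mass in the gap, and the selected pool is an exact InfoMax choice. The proofs of Lemmas 4.3 and A.2 use the greedy rule only in confirmation iterations. All our bounds on the number of these iterations therefore apply unchanged.

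**Search iterations.** Choose $g_0>0$, depending only on the channel, such that $\phi(p)\ge C/4$ implies $p\ge g_0$. Fix $g\le g_0$, and mark an item once its posterior probability reaches $g$. By (4), at most $\mu/g$ items are marked on average.

Let $Z_t$ record the status of each marked item and whether any unmarked item is defective. Marking $j\ge1$ new items requires at most $j+1\le2j$ further bits. Lemma A.1(iii) gives

$$\mathbb E\sum_{t<\tau}I_t(Z_t;X_t)\le(1+2\mu/g)\ln2.$$

Consider a search iteration with $g_t>g$. If a single item is selected, it is marked, by (6) and the choice of $g_0$.

Otherwise a prefix is selected. Let $P$ be the prefix of items whose probability is less than $g$. It contains all unmarked items. It is light, because steps smaller than $g$ cannot jump the gap. The selected prefix either contains $P$, or is contained in $P$ and has mass $a_t$. In the latter case, its true outcome almost surely equals that of $P$.

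In every case, the true outcome of the selected pool is almost surely a function of $Z_t$. Thus $I_t(Z_t;X_t)=\phi(p_t)\ge C/4$.

This proves the first assertion of Lemma 4.2 for $g\le g_0$. For $g>g_0$, it follows from the case $g=g_0$ after enlarging $c$. The second assertion follows by the same integration as in §A.2. Adding the confirmation iterations completes the proof. □
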